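# Linear Echo-State Networks Are Optimal for Gaussian Tasks at Fixed Gain and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance theory of echo-state networks with internal noise is largely confined to linear networks. This article shows that the restriction costs nothing when the input and target are jointly stationary and Gaussian. Every recurrent network with additive isotropic Gaussian noise and Lipschitz gain $\sigma$, whatever its size, non-linearity and readout, is then matched in mean-square error by a possibly larger linear network with the same noise and the same bounds on gain and input strength. We deduce the exact optimal error of every such task. For white Gaussian input, we also obtain the exact supremum of the memory capacity at every gain, noise level and number of readout features.

## 1. Introduction

An echo-state network (ESN) feeds a time series into a fixed recurrent reservoir and trains only a readout. Couillet et al. (2016a;b) computed the asymptotic mean-square error (MSE) of *linear* ESNs with *internal noise* and a connectivity matrix satisfying $\|W\|<1$. They used their formulas to propose a *multi-memory* design for $W$. They named linearity as the main limitation of their analysis and expected much more from non-linear networks, partly because $\|W\|$ may then exceed one. This leaves open how far their errors can be lowered by a better reservoir, linear or not.

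Some limits are known. The memory capacity of $n$ nodes under i.i.d. input is at most $n$ (Jaeger, 2001), a bound later extended to other targets and inputs (Dambre et al., 2012; Gonon et al., 2020). With noise, the memory of linear delay lines and orthogonal networks was computed in (White et al., 2004). The closest earlier result is that of Ganguli et al. (2008), who showed that a delay line dominates each diagonal entry of the Fisher memory matrix of a linear network. Recent work treats finite horizons (Lee, 2026), activity costs (Qian & Pehlevan, 2026) and the input weights of a given reservoir (Cui et al., 2026).

For non-linear networks the evidence points both ways. Heuristics and simulations suggest that non-linearity harms memory and prediction (Inubushi & Yoshimura, 2017; Marzen, 2017), and cavity calculations relate large random non-linear networks to linear ones (Clark, 2026). When the amplitude of the state is constrained, however, non-linearity can help (Toyoizumi, 2012), even for a Gaussian signal (Lipsa & Martins, 2011). We know of no result that identifies the best error over all noisy networks of a given gain.

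We solve this problem for Gaussian tasks. The main step converts an arbitrary network into one linear ESN that is at least as good for all readouts and all Gaussian targets at once. It requires neither a large network nor weak noise. We then optimize over linear ESNs.

This has three consequences. First, the optimal error has an exact variational formula and is approached by parallel delay lines. Second, for white Gaussian input and fixed noise, the best memory capacity of $n$ linearly read nodes is bounded for $\sigma<1$, logarithmic in $n$ for $\sigma=1$, and proportional to $n$ for $\sigma>1$. We give its exact value in each case, and linear networks suffice to approach it. Third, for $\sigma<1$, normal reservoirs come within an explicit factor of the optimum. At $\sigma=0.9$, no network gains more than a factor $2.45$ in noise variance over the best normal linear ESNs, on any Gaussian task.

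Section 2 gives the two technical theorems, Section 3 derives the optimal performance, and Section 4 applies it to specific reservoirs and to some non-Gaussian inputs. The proofs are in the Appendix.

## 2. The Linearization Framework

We consider an $n$-node network that starts from a deterministic $x_0\in\mathbb R^n$ and is tested for $T$ steps:

$$x_t=F_t(x_{t-1},u_t)+\eta\varepsilon_t,\qquad t=1,\dots,T. \tag{1}$$

Here $\eta>0$, the $\varepsilon_t\sim\mathcal N(0,I_n)$ are independent, and $u_t$ is a scalar input. The scalar target is denoted $r_t$. We fix a gain $\sigma>0$, which may exceed one.

**Assumption 1**

1. *For all $t,x,x',u,u'$, $\ \|F_t(x,u)-F_t(x',u')\|\le\sigma\|x-x'\|+|u-u'|$.*
2. *The process $(u_t,r_t)_{t\in\mathbb Z}$ is centered, jointly stationary, jointly Gaussian and independent of the noise, with $\mathbb Eu_0^2>0$.*

For $\|W\|\le\sigma$ and $\|m\|\le1$, Item 1 covers $x_t=\tanh(Wx_{t-1}+mu_t)+\eta\varepsilon_t$. It also covers noise inside the activation, by taking the pre-activations as the state. Item 2 covers recall, filtering and prediction with arbitrary spectra.

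A *readout* is any sequence $\phi=(\phi_t)$ of functions with $\mathbb E\phi_t(x_t)^2<\infty$. Its testing MSE is

$$\hat E_\eta(\phi;r)\equiv\frac1T\sum_{t=1}^T\mathbb E\big(r_t-\phi_t(x_t)\big)^2 .$$

Both $F_t$ and $\phi_t$ may have been trained by any algorithm on independent data, on which we condition.

We compare (1) with linear ESNs $x_t=Wx_{t-1}+mu_t+\eta\varepsilon_t$. A reservoir $(W,m)$ of any finite size is *admissible* if $\|W\|\le\sigma$, $\|m\|\le1$, and the spectral radius of $W$ is less than one. Let

$$M\equiv[m,Wm,W^2m,\dots],\qquad S\equiv\sum_{k\ge0}W^k(W^k)^{\mathsf T},\qquad D\equiv M^{\mathsf T}S^{-1}M .$$

Matrix indices start at zero. Up to a factor $\eta^{-2}$, $D$ is the Fisher memory matrix of (Ganguli et al., 2008). The stationary MSE of the output $\omega^{\mathsf T}x_t$ is

$$\mathcal E_\eta(W,m,\omega;r)\equiv\mathbb E\Big(r_0-\sum_{k\ge0}\omega^{\mathsf T}W^km\,u_{-k}\Big)^2+\eta^2\omega^{\mathsf T}S\omega. \tag{2}$$

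We write $\mathcal E_\eta(W,m;r)$ for its minimum over $\omega$.

**Theorem 1 (Linear Domination)** *Let Assumption 1 hold. There exist an admissible reservoir $(W,m)$, with $W$ nilpotent and of size at most $T$, and a linear map $\phi\mapsto\omega_\phi$ vanishing on constants, such that for every readout $\phi$,*

$$\mathcal E_\eta(W,m,\omega_\phi;r)\le\hat E_\eta(\phi;r).$$

*The reservoir and the map depend only on the network (1) and on the law of $u$.*

To construct $W$, we regard an entire random trajectory of back-propagated gradients as one vector in a Hilbert space. One step of back-propagation, followed by a conditional expectation, is a linear operator of norm at most $\sigma$ on that space. Its adjoint serves as the connectivity matrix. Passing to a linear operator on functions is Koopman's idea (Koopman, 1931). Our noise estimate is a discrete Clark–Ocone inequality (Nualart, 2006), of the same kind as the variance bound of Cacoullos (1982).

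It remains to understand which matrices $D$ can occur. Set

$$q\equiv\sigma^2,\qquad s_k\equiv1+q+\dots+q^k,\qquad d_k\equiv q^k/s_k .$$

For a real sequence $g=(g_k)_{k\ge0}$, let $\|g\|_\sigma\in[0,\infty]$ be the operator norm on $\ell^2$ of the lower triangular matrix

$$L_g\equiv\left\{\frac{\sigma^{i-j}g_{i-j}}{\sqrt{s_i}}\,\mathbf 1_{i\ge j}\right\}_{i,j\ge0}.$$

A *delay line* on $N$ nodes has $W=\sigma J$, where $Je_i=e_{i+1}$ for $i<N-1$ and $Je_{N-1}=0$. A *bank of delay lines* is a finite direct sum of such matrices. In both cases $m$ may be any unit vector.

**Theorem 2 (Extremal Memory Matrices)** *For an admissible reservoir, let $\lambda_0\ge\lambda_1\ge\dots$ denote the eigenvalues of $D$.*

1. *If $W$ is nilpotent, then $g^{\mathsf T}Dg\le\|g\|_\sigma^2$ for every $g$. The supremum of $g^{\mathsf T}Dg$ over delay lines equals $\|g\|_\sigma^2$.*
2. *If $\sigma\le1$, then $\lambda_k\le d_k$ for every $k$. The $N$-node delay line with $m=e_0$ has equality for all $k<N$.*
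3. *If $\sigma>1$, then $\lambda_0\le1$. For each $N$, there are admissible $N$-node reservoirs with $\lambda_{N-1}$ arbitrarily close to $1$.*

The result of (Ganguli et al., 2008) gives $D_{kk}\le d_k$, which corresponds to $g=e_k$ in Item 1. The full statement also controls the off-diagonal entries, whose role in the MSE was pointed out in (Couillet et al., 2016a).

Item 2 does not follow from the diagonal bound, because eigenvalues are more spread out than diagonal entries. Its advantage is that it can be combined with a bound on the rank. For example, the largest total Fisher memory $\operatorname{tr}D$ of a stable $N$-node contraction is exactly $1+\frac12+\dots+\frac1N$.

## 3. Optimal Performance

### 3.1. Testing Performance

Let $\mathcal G$ be the closed linear span of $r_0,u_0,u_{-1},\dots$ in $L^2$. For $\zeta\in\mathcal G$, put $g(\zeta)\equiv(\mathbb E[\zeta u_{-k}])_{k\ge0}$.

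**Proposition 1 (Optimal MSE)** *Let Assumption 1 hold and define*

$$E^\star_\eta\equiv\max_{\zeta\in\mathcal G}\Big\{2\,\mathbb E[r_0\zeta]-\mathbb E\zeta^2-\frac1{\eta^2}\|g(\zeta)\|_\sigma^2\Big\}. \tag{3}$$

1. *Every network (1), for every $n$, $T$ and readout $\phi$, satisfies $\hat E_\eta(\phi;r)\ge E_\eta^\star$.*
2. *The infimum of $\mathcal E_\eta(W,m;r)$ over banks of delay lines equals $E_\eta^\star$.*
3. *If $\sigma<1$, some admissible reservoir with at most $n$ nodes has $\mathcal E_\eta(W,m;r)\le E^\star_\eta+O(\sigma^n)$. The constant depends only on $\sigma$, $\eta$, $\mathbb Eu_0^2$ and $\mathbb Er_0^2$.*

For an admissible linear ESN with a fixed linear readout, $\hat E_\eta\to\mathcal E_\eta$ as $T\to\infty$. Hence $E^\star_\eta$ is exactly the infimum of the testing MSE over all networks, readouts and durations. Formula (3) is a concave program, and each choice of $\zeta$ certifies a lower bound for all networks.

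Item 3 addresses network size in the setting $\sigma<1$ of (Couillet et al., 2016a). A non-linear network can beat the best linear ESN with the same number of nodes only by an exponentially small amount. For an ergodic task, least-square training of a fixed linear reservoir reaches $\mathcal E_\eta(W,m;r)$ as the training duration grows, by the ergodic theorem.

### 3.2. Memory Performance

Let the $u_t$ be i.i.d. $\mathcal N(0,1)$. Fix $p$ readouts, called *features*, and let $\Psi$ be the linear space spanned by them and the constant function. The usual ESN has $p=n$ and uses the nodes as features. The memory capacity of (Jaeger, 2001), counted from delay zero, is

$$\mathrm{MC}\equiv\sum_{k\ge0}\Big(1-\min_{\phi\in\Psi}\hat E_\eta\big(\phi;(u_{t-k})_t\big)\Big).$$

**Proposition 2 (Optimal Memory Capacity)** *Let Assumption 1 hold with i.i.d. $\mathcal N(0,1)$ input. For every $n$, $T$ and every choice of $p$ features,*

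$$\mathrm{MC}\le\begin{cases}\displaystyle\sum_{k=0}^{p-1}\frac1{1+\eta^2(1+\sigma^{-2}+\dots+\sigma^{-2k})},&\sigma\le1,\\[3ex]\dfrac p{1+\eta^2},&\sigma>1.\end{cases}$$

*In both cases the bound equals the supremum of the stationary capacity of admissible $p$-node linear ESNs with linear readouts. For $\sigma\le1$ it is attained by the delay line with $m=e_0$.*

Letting $\eta\to0$ recovers Jaeger's bound. At $\sigma=1$ the optimal capacity is

$$\sum_{k=1}^p\frac1{1+k\eta^2}\le\frac{\log(1+p\eta^2)}{\eta^2}.$$

Adding up the optima for the individual delays would give an infinite bound here, so the eigenvalue estimate is essential. For $p\ge2$ the optimum jumps to $p/(1+\eta^2)$ as soon as $\sigma$ exceeds one. Thus the benefit of $\|W\|>1$ anticipated in (Couillet et al., 2016a) is real, and for this task all of it is available to linear networks.

**Remark 1** Suppose that $F_t=F$ and that, for each $k$, the law of $(x_t,r_t,u_t,\dots,u_{t-k})$ converges weakly. This convergence is automatic when $\sigma<1$. The bounds of Propositions 1–2 then also hold under the limiting law, for all square-integrable readouts and features.

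## 4. Applications

### 4.1. Structured W matrices

#### 4.1.1. Delay lines.

For pure delays, (3) can be solved explicitly.

**Corollary 1 (Delay Tasks)** *For i.i.d. $\mathcal N(0,1)$ input and $r_t=u_{t-k}$ with $k\ge0$,*

$$E^\star_\eta=\frac{\eta^2}{\eta^2+d_k}.$$

*The $N$-node delay line with $m=e_0$ attains this value for all $k<N$ simultaneously.*

The delay-line value goes back to (White et al., 2004). The same quantity $d_k$ governs the sensitivity of a noisy Lipschitz iteration to a single perturbation (Feldman et al., 2018; Altschuler & Chewi, 2023), so this special case is close to known results.

#### 4.1.2. Normal and multi-memory W.

A multi-memory matrix is block diagonal with blocks $\sigma_jZ_j$, where the $Z_j$ are independent Haar orthogonal matrices (Couillet et al., 2016a). Such a matrix is normal. For $\sigma<1$, set

$$\Lambda\equiv\sum_{k\ge0}d_k\le\frac1\sigma\log\frac1{1-\sigma},$$

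where the inequality uses $s_k\ge(k+1)\sigma^k$. For $\sigma=0.9$, $\Lambda\approx2.43$.

**Corollary 2 (Normal W)** *Let Assumption 1 hold with $\sigma<1$.*

1. *The infimum of $\mathcal E_{\eta/\sqrt\Lambda}(W,m;r)$ over admissible reservoirs with normal $W$ is at most $E^\star_\eta$.*
2. *Let the input be i.i.d. $\mathcal N(0,1)$. Take $W=\operatorname{diag}(\sigma Z_1,\sigma^2Z_2,\dots,\sigma^\ell Z_\ell)$ and a deterministic $m$ whose $j$-th block has squared norm $d_{j-1}/\Lambda$. Let the block sizes, and then $\ell$, tend to infinity. For every delay task, $\mathcal E_{\eta/\sqrt\Lambda}(W,m;r)\to E^\star_\eta$ in probability.*
3. *If $\Lambda'<\Lambda$, no sequence of admissible normal reservoirs satisfies $\limsup\mathcal E_{\eta/\sqrt{\Lambda'}}\le E^\star_\eta$ on all these delay tasks.*

For recall of white Gaussian input, this determines exactly how far the multi-memory design can be improved. After a reduction of the noise variance by $\Lambda$, one such reservoir asymptotically matches, at every delay, the best non-linear network built for that delay. No smaller reduction suffices.

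On other tasks the loss can be unbounded, because large Haar and multi-memory reservoirs have diagonal $D$. Keep the white input and take $r_t=\sum_{k\ge0}\sigma^ku_{t-k}$. The single node $W=\sigma$, $m=1$ has error less than $\eta^2/(1-q)$. Every admissible reservoir satisfies $D_{kk}\le q^k$. If $D$ is diagonal and $\eta<1$, its error is therefore, by (9) below,

$$\sum_{k\ge0}\frac{q^k\eta^2}{\eta^2+D_{kk}}\ \ge\sum_{k:\,q^k\ge\eta^2}\frac{\eta^2}2\ \ge\ \frac{\eta^2}2\,\frac{\log(1/\eta)}{\log(1/\sigma)} .$$

The ratio of the two errors diverges as $\eta\to0$.

### 4.2. Non-Gaussian inputs

Memory benchmarks often use uniform inputs. A *Stein kernel* of a centered variable $u$ is a function $\tau$ such that $\mathbb E[uf(u)]=\mathbb E[\tau(u)f'(u)]$ for all Lipschitz $f$ (Stein, 1986).

**Corollary 3 (Non-Gaussian White Input)** *Keep Item 1 of Assumption 1. Let the $u_t$ be i.i.d., independent of the noise, centered and of unit variance, with a density and a Stein kernel satisfying $\kappa\equiv\mathbb E\tau(u_0)^2<\infty$. Let $r_t=\sum_ka_ku_{t-k}$ with $a\in\ell^2(\mathbb Z)$. Then $\hat E_\eta(\phi;r)\ge E^\star_{\eta/\sqrt\kappa}$, where $E^\star$ refers to the Gaussian task with the same covariances. The upper bound of Proposition 2 holds with $\eta^2/\kappa$ in place of $\eta^2$.*

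For the uniform law on $[-\sqrt3,\sqrt3]$, we have $\tau(u)=(3-u^2)/2$ and $\kappa=6/5$. On these tasks, non-linear dynamics and readouts together are worth at most a factor $6/5$ in noise variance.

Some condition on the input is necessary. For symmetric $u_t=\pm1$ and $x_t=u_t+\eta\varepsilon_t$, the readout $\operatorname{sign}(x_t)$ recovers $u_t$ with error at most $4e^{-1/(2\eta^2)}$. No finite $\kappa$ is compatible with this as $\eta\to0$.

## 5. Concluding Remarks

For Gaussian tasks at a prescribed gain and noise level, the linear model of (Couillet et al., 2016a) already contains networks arbitrarily close to the best possible ones. The remaining freedom lies in the memory matrix $D$, and banks of delay lines with tuned input weights exhaust it.

Our results do not cover non-linear targets or chaotic inputs such as the Mackey–Glass series. They also place no constraint on the amplitude of the state, which can be very large in our constructions when $\sigma>1$. Finally, the lower bounds hold for any amount of training data, whereas attainment uses optimal readouts. We have not determined the best error when least squares must be run on all $n$ nodes with a training duration proportional to $n$.

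## Appendix

### A. Proof of Theorem 1

**Derivatives.** For $0\le s\le T$, let $\mathcal F_s$ be generated by the whole input $u_1,\dots,u_T$ and by $\varepsilon_1,\dots,\varepsilon_s$.

For $s\ge2$, $x_{s-1}$ has a density conditionally on the input, and $u_s$ has a density. By Rademacher's theorem, $F_s$ is almost surely differentiable at $(x_{s-1},u_s)$. Likewise $F_1(x_0,\cdot)$ is almost surely differentiable at $u_1$. Define

$$A_s\equiv\partial_xF_s(x_{s-1},u_s)\quad(s\ge2),\qquad b_s\equiv\partial_uF_s(x_{s-1},u_s)\quad(s\ge1).$$

These are $\mathcal F_{s-1}$-measurable, with $\|A_s\|\le\sigma$ and $\|b_s\|\le1$.

Suppose first that each $\phi_t$ is $C^1$ with bounded gradient. Then $y_t\equiv\phi_t(x_t)$ is a Lipschitz function of the inputs and noises. For $s\le t$ put

$$v_{t,s}\equiv A_{s+1}^{\mathsf T}\cdots A_t^{\mathsf T}\nabla\phi_t(x_t),\qquad\bar v_{t,s}\equiv\mathbb E[v_{t,s}\mid\mathcal F_{s-1}].$$

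The chain rule gives, almost surely, $\partial_{u_s}y_t=b_s^{\mathsf T}v_{t,s}$ and $\nabla_{\varepsilon_s}y_t=\eta v_{t,s}$. Since $A_{s+1}$ is $\mathcal F_s$-measurable, the tower property gives

$$\bar v_{t,s}=\mathbb E\big[A_{s+1}^{\mathsf T}\bar v_{t,s+1}\mid\mathcal F_{s-1}\big],\qquad s<t. \tag{4}$$

**Signal and noise.** Define

$$h_{t,s}\equiv\mathbb E[\partial_{u_s}y_t]=\mathbb E[b_s^{\mathsf T}\bar v_{t,s}],\qquad\xi_t\equiv\sum_{s=1}^th_{t,s}u_s,\qquad\nu_t\equiv\eta\sum_{s=1}^t\bar v_{t,s}^{\mathsf T}\varepsilon_s .$$

Gaussian integration by parts gives $\mathbb E[\zeta y_t]=\sum_sh_{t,s}\mathbb E[\zeta u_s]=\mathbb E[\zeta\xi_t]$ for every $\zeta$ in the linear span of the inputs and targets. Taking $\zeta=r_t-\xi_t$ yields

$$\mathbb E(r_t-y_t)^2=\mathbb E(r_t-\xi_t)^2+\mathbb E(y_t-\xi_t)^2. \tag{5}$$

Integration by parts in $\varepsilon_s$, conditionally on $\mathcal F_{s-1}$, gives $\mathbb E[y_t\varepsilon_s\mid\mathcal F_{s-1}]=\eta\bar v_{t,s}$. The summands of $\nu_t$ are martingale differences, and $\xi_t$ is $\mathcal F_0$-measurable. Therefore

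$$\mathbb E[(y_t-\xi_t)\nu_t]=\eta^2\sum_{s=1}^t\mathbb E\|\bar v_{t,s}\|^2=\mathbb E\nu_t^2,$$

and the Cauchy–Schwarz inequality gives $\mathbb E(y_t-\xi_t)^2\ge\mathbb E\nu_t^2$.

By stationarity, the first term on the right of (5) equals $\mathbb E(r_0-\sum_{k=0}^{t-1}h_{t,t-k}u_{-k})^2$. Average over $t$ and use convexity. With $\bar h_k\equiv\frac1T\sum_{s=1}^{T-k}h_{s+k,s}$, we obtain

$$\hat E_\eta(\phi;r)\ge\mathbb E\Big(r_0-\sum_{k=0}^{T-1}\bar h_ku_{-k}\Big)^2+\frac{\eta^2}T\sum_{1\le s\le t\le T}\mathbb E\|\bar v_{t,s}\|^2. \tag{6}$$

**The reservoir.** Let $\mathcal H$ be the real Hilbert space of sequences $a=(a_1,\dots,a_T)$ with $a_s\in L^2(\mathcal F_{s-1};\mathbb R^n)$, with inner product $\langle a,a'\rangle=\frac1T\sum_s\mathbb E[a_s^{\mathsf T}a_s']$. Define

$$(Ka)_s\equiv\mathbb E[A_{s+1}^{\mathsf T}a_{s+1}\mid\mathcal F_{s-1}]\quad(s<T),\qquad(Ka)_T\equiv0 .$$

Then $\|K\|\le\sigma$ and $K^k=0$ for $k\ge T$. The vector $b=(b_s)$ belongs to $\mathcal H$ and has norm at most one. Neither $K$ nor $b$ depends on $\phi$ or $r$.

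Define $w\in\mathcal H$ by

$$w_s\equiv\eta^{-1}\mathbb E[\phi_s(x_s)\varepsilon_s\mid\mathcal F_{s-1}], \tag{7}$$

so that $w_s=\bar v_{s,s}$. By (4) and induction, $(K^kw)_s=\bar v_{s+k,s}$ when $s+k\le T$, and it is zero otherwise. Consequently

$$\bar h_k=\langle K^kw,b\rangle,\qquad\frac1T\sum_{s\le t}\mathbb E\|\bar v_{t,s}\|^2=\sum_{k\ge0}\|K^kw\|^2 .$$

The space $\mathcal V\equiv\operatorname{span}\{(K^*)^kb:0\le k<T\}$ is invariant under $K^*$. Let $P$ be the orthogonal projection onto it. In an orthonormal basis of $\mathcal V$, set

$$W\equiv K^*|_{\mathcal V},\qquad m\equiv b,\qquad\omega_\phi\equiv Pw .$$

If $\mathcal V=\{0\}$, use one node with zero weights. This reservoir is nilpotent and admissible. Moreover $\omega_\phi^{\mathsf T}W^km=\bar h_k$ and $(W^k)^{\mathsf T}\omega_\phi=PK^kw$, so

$$\omega_\phi^{\mathsf T}S\omega_\phi\le\sum_k\|K^kw\|^2 .$$

Comparing (2) with (6) proves the theorem for smooth readouts.

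Formula (7) defines $w$ for every readout. It is linear in $\phi$ and vanishes on constants. The conditional Bessel inequality gives $\eta^2\mathbb E\|w_s\|^2\le\mathbb E\phi_s(x_s)^2$. Both sides of the claimed inequality are thus continuous in $\phi$ for the $L^2$ norms, and density of smooth compactly supported functions completes the proof. ∎

### B. Proof of Theorem 2

**Item 1.** We use the shift model of a contraction (Sz.-Nagy & Foias, 1970). Put $V=W/\sigma$ and $\Delta=(I-VV^{\mathsf T})^{1/2}$. Since $V$ is nilpotent, telescoping gives $I=\sum_{j\ge0}V^j\Delta^2(V^j)^{\mathsf T}$. For a vector $a$, write $a^{(j)}=\Delta(V^j)^{\mathsf T}a$. Then

$$a=\sum_jV^j\Delta a^{(j)},\qquad\|(V^k)^{\mathsf T}a\|^2=\sum_{j\ge k}\|a^{(j)}\|^2 .$$

It follows that, for every $\omega$,

$$\omega^{\mathsf T}S\omega=\sum_is_i\|\omega^{(i)}\|^2,\qquad\omega^{\mathsf T}Mg=\sum_i(\omega^{(i)})^{\mathsf T}c_i,\qquad c_i\equiv\sum_{j\le i}\sigma^{i-j}g_{i-j}m^{(j)} .$$

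Applying $L_g$ to each coordinate of $(m^{(j)})_j$ gives $\sum_i\|c_i\|^2/s_i\le\|g\|_\sigma^2$, because $\sum_j\|m^{(j)}\|^2\le1$. By the Cauchy–Schwarz inequality,

$$g^{\mathsf T}Dg=\sup_{\omega\ne0}\frac{(\omega^{\mathsf T}Mg)^2}{\omega^{\mathsf T}S\omega}\le\|g\|_\sigma^2 .$$

For the $N$-node delay line, $S=\operatorname{diag}(s_0,\dots,s_{N-1})$, and $S^{-1/2}Mg$ is the leading $N\times N$ block of $L_g$ applied to $m$. The supremum of its norm over $N$ and unit $m$ is $\|g\|_\sigma$.

**Item 2.** Let $C=MM^{\mathsf T}$. The non-zero eigenvalues of $D$ are those of $S^{-1}C$. Fix $k$ with $\lambda\equiv\lambda_k>0$, and let $\mu_0\ge\mu_1\ge\dots$ be the eigenvalues of $Y\equiv C-\lambda S$. By Sylvester's law of inertia, $\mu_k\ge0$.

The identities $C=WCW^{\mathsf T}+mm^{\mathsf T}$ and $S=WSW^{\mathsf T}+I$ give

$$Y+\lambda I=WYW^{\mathsf T}+mm^{\mathsf T}\preceq WY_+W^{\mathsf T}+mm^{\mathsf T},$$

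where $Y_+$ is the positive part of $Y$. For $i\le k$, the eigenvalue of index $i$ of $WY_+W^{\mathsf T}$ is at most $q\mu_i$. Rank-one interlacing and subadditivity of the sum of the $k+1$ largest eigenvalues give, respectively,

$$\mu_{i+1}+\lambda\le q\mu_i\quad(i<k),\qquad\sum_{i=0}^k(\mu_i+\lambda)\le q\sum_{i=0}^k\mu_i+1 .$$

Starting from $\mu_k\ge0$, the first inequality yields $\mu_{k-j}\ge\lambda\sum_{l=1}^jq^{-l}$. Since $q\le1$, the second then yields

$$1\ge\sum_{j=0}^k\big((1-q)\mu_{k-j}+\lambda\big)\ge\lambda\sum_{j=0}^kq^{-j}=\frac\lambda{d_k}.$$

The delay line with $m=e_0$ has $D=\operatorname{diag}(d_0,\dots,d_{N-1},0,\dots)$, which gives equality.

**Item 3.** Since $mm^{\mathsf T}\preceq I$, we have $C\preceq S$ and $\lambda_0\le1$.

For the construction, take $\beta=\sigma-1$, $\delta\in(0,1)$, $W=(1-\delta)I+\beta J$ and $m=e_0$. This reservoir is admissible. With $R=\operatorname{diag}((\delta/\beta)^i)_{i<N}$ and $H=J-I$, we have $RWR^{-1}=I+\delta H$. Hence $\delta RCR$ and $\delta RSR$ solve

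$$HX+XH^{\mathsf T}+\delta HXH^{\mathsf T}=-Q$$

with $Q=e_0e_0^{\mathsf T}$ and $Q=R^2$, respectively.

As $\delta\to0$, $R^2\to e_0e_0^{\mathsf T}$. The linear map on the left is invertible at $\delta=0$, since all eigenvalues of $H$ equal $-1$. Both solutions therefore converge to

$$\int_0^\infty e^{tH}e_0e_0^{\mathsf T}e^{tH^{\mathsf T}}dt .$$

This is the Gram matrix of the linearly independent functions $e^{-t}t^i/i!$, so it is positive definite. Thus $S^{-1}C$ is similar to a matrix tending to $I_N$. ∎

### C. Proofs for Section 3

A *mixture* of two reservoirs is $(W_1\oplus W_2,\ \sqrt\alpha\,m_1\oplus\sqrt{1-\alpha}\,m_2)$ with $\alpha\in[0,1]$. Its memory matrix is $\alpha D_1+(1-\alpha)D_2$.

**Lemma 1** *For a non-empty family $\mathcal C$ of admissible reservoirs closed under mixtures,*

$$\inf_{\mathcal C}\mathcal E_\eta(W,m;r)=\max_{\zeta\in\mathcal G}\Big\{2\,\mathbb E[r_0\zeta]-\mathbb E\zeta^2-\frac1{\eta^2}\sup_{\mathcal C}g(\zeta)^{\mathsf T}Dg(\zeta)\Big\}.$$

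*Proof.* For a fixed reservoir, define $Ba=\sum_ka^{\mathsf T}S^{-1/2}W^km\,u_{-k}\in\mathcal G$. Then $B^*\zeta=S^{-1/2}Mg(\zeta)$. Substituting $a=S^{1/2}\omega$ in (2) gives a ridge regression, so

$$\mathcal E_\eta(W,m;r)=\langle r_0,(I+\eta^{-2}BB^*)^{-1}r_0\rangle=\max_\zeta\Phi(D,\zeta), \tag{8}$$

where $\Phi(D,\zeta)=2\mathbb E[r_0\zeta]-\mathbb E\zeta^2-\eta^{-2}g(\zeta)^{\mathsf T}Dg(\zeta)$. The maximizer lies in the weakly compact ball $\mathbb E\zeta^2\le\mathbb Er_0^2$.

The function $\Phi$ is affine in $D$, which ranges over a convex set. It is concave and weakly upper semicontinuous in $\zeta$ on this ball. Under these conditions the minimax theorem of Fan (1953) gives $\inf_D\max_\zeta\Phi=\max_\zeta\inf_D\Phi$. By (8), no $\zeta$ outside the ball can give a larger value. ∎

For white unit-variance input and $r_0=\sum_{k\ge0}a_ku_{-k}$, formula (8) reads

$$\mathcal E_\eta(W,m;r)=a^{\mathsf T}(I+\eta^{-2}D)^{-1}a. \tag{9}$$

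**Proof of Proposition 1.** Item 1 follows from Theorem 1, formula (8) and Item 1 of Theorem 2. Banks of delay lines are nilpotent and closed under mixtures, so Lemma 1 and Theorem 2 give Item 2. They also show that the maximum in (3) is attained.

For Item 3, take an admissible reservoir with error at most $E^\star_\eta+\sigma^n$, and let $\omega$ be its optimal readout. Comparison with the zero readout gives $\eta^2\|\omega\|^2\le\mathbb Er_0^2$. Let $P$ project onto $\operatorname{span}\{(W^k)^{\mathsf T}\omega:k<n\}$. On this subspace use $W'=PWP$, $m'=Pm$ and the same $\omega$.

For $k<n$, the vector $(W^k)^{\mathsf T}\omega$ and the coefficient $\omega^{\mathsf T}W^km$ are unchanged. For $k\ge n$, both are bounded in norm by $\sigma^k\|\omega\|$ in either reservoir. Both terms of (2) therefore change by $O(\sigma^n)$, with a constant of the stated form. ∎

**Proof of Proposition 2.** Theorem 1 supplies one reservoir for all delays, and maps $\Psi$ onto a subspace of dimension at most $p$. For the delay $k$,

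$$\mathcal E_\eta(W,m,\omega;r)=1-2\omega^{\mathsf T}W^km+\omega^{\mathsf T}(C+\eta^2S)\omega .$$

Choose a basis matrix $O$ of the subspace with $O^{\mathsf T}(C+\eta^2S)O=I$. The minimum over the subspace is $1-\|O^{\mathsf T}W^km\|^2$. Summing over $k$ and applying Ky Fan's maximum principle gives

$$\mathrm{MC}\le\operatorname{tr}(O^{\mathsf T}CO)\le\sum_{k<p}\frac{\lambda_k}{\lambda_k+\eta^2}.$$

For a stationary $p$-node linear ESN read on all its nodes, the same calculation gives equality. Items 2 and 3 of Theorem 2 now give the bounds and their sharpness. ∎

**Proof of Remark 1.** For a bounded continuous readout, $\hat E_\eta$ converges as $T\to\infty$ to the error under the limiting law. This follows from weak convergence and uniform integrability, since the law of $r_t$ is fixed. Such readouts are dense in $L^2$ of the limiting law, so the MSE bound passes to the limit.

For the capacity, first fix finitely many delays and their readout coefficients. Approximate the $p$ features in the same way, and then take the supremum over these choices.

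If $\sigma<1$, the states at time zero obtained by starting from $x_0$ at times $-t$ and $-t-1$ differ by $O(\sigma^t)$ in $L^2$. They therefore converge, and stationarity gives the required convergence in law. ∎

### D. Proofs for Section 4

**Proof of Corollary 1.** The matrix $L_{e_k}$ is a weighted shift whose largest weight is $\sigma^k/\sqrt{s_k}$. Hence $\|e_k\|_\sigma^2=d_k$. Taking $\zeta=\alpha u_{-k}$ in (3) and optimizing over $\alpha$ gives $E^\star_\eta\ge\eta^2/(\eta^2+d_k)$. The delay line attains this value by (9). ∎

**Proof of Corollary 2.** For Item 1, the sequence $g=g(\zeta)$ is bounded, so $\hat g(z)=\sum_kg_kz^k$ is analytic in the unit disk. Put

$$\Gamma=\max_{|z|\le\sigma}(1-|z|^2)|\hat g(z)|^2 .$$

For a unit vector $a\in\ell^2$, the sequence $c_i=\sum_{j\le i}\sigma^{i-j}g_{i-j}a_j$ has generating function $\hat g(\sigma z)\hat a(z)$. Expand $1/s_i=(1-q)\sum_{j\ge0}q^{j(i+1)}$ and apply Parseval's identity on the circles $|z|=\sigma^j$. This gives

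$$\|L_ga\|^2=(1-q)\sum_{j\ge0}q^j\sum_iq^{ji}c_i^2\le(1-q)\sum_{j\ge0}q^j\max_{|z|=\sigma^{j+1}}|\hat g(z)|^2\le\Gamma\sum_{j\ge0}d_j .$$

Thus $\|g\|_\sigma^2\le\Lambda\Gamma$. Multiplication by $z$ on $\mathbb C\simeq\mathbb R^2$, with $m=1$, is a normal reservoir with $g^{\mathsf T}Dg=(1-|z|^2)|\hat g(z)|^2$. The supremum of $g^{\mathsf T}Dg$ over admissible normal reservoirs is therefore at least $\|g\|_\sigma^2/\Lambda$. Lemma 1 at noise variance $\eta^2/\Lambda$ proves Item 1.

For Item 2, writing $m_j$ for the blocks of $m$, we have

$$D_{ik}=\sum_{j=1}^\ell(1-q^j)\,\sigma^{j(i+k)}\,m_j^{\mathsf T}Z_j^{k-i}m_j .$$

For $i\ne k$ the quadratic forms tend to zero in probability. Indeed, conjugation invariance lets us take $m_j$ uniformly oriented. Each form then concentrates around $\|m_j\|^2$ times the normalized trace of $Z_j^{k-i}$, which tends to zero (Diaconis & Shahshahani, 1994). As $\ell\to\infty$, the diagonal entries tend to

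$$\frac1\Lambda\sum_{j\ge1}d_{j-1}(1-q^j)q^{jk}=\frac{1-q}\Lambda\sum_{j\ge1}q^{j-1}q^{jk}=\frac{d_k}\Lambda .$$

Since $|D_{ik}|\le\sigma^{i+k}$, the convergence holds in operator norm. Formula (9) and Corollary 1 conclude.

For Item 3, a normal $W$ satisfies $\operatorname{tr}D=\|m\|^2\le1$. By (9) and Jensen's inequality, its error at delay $k$ and noise variance $\eta^2/\Lambda'$ is at least $\eta^2/(\eta^2+\Lambda'D_{kk})$. A sequence as in the statement would have $\liminf\Lambda'D_{kk}\ge d_k$ for every $k$. Fatou's lemma would then give $\Lambda'\ge\Lambda$. ∎

**Proof of Corollary 3.** In Appendix A, redefine

$$h_{t,s}\equiv\mathbb E[u_sy_t]=\mathbb E[\tau(u_s)b_s^{\mathsf T}\bar v_{t,s}].$$

Then $\xi_t$ is the orthogonal projection of $y_t$ onto the closed span of all inputs. This span contains $r_t$, so (5) still holds. The rest of the proof is unchanged, with $b$ replaced by $(\tau(u_s)b_s)_s$, whose squared norm is at most $\kappa$. Finally,

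$$\mathcal E_\eta(W,m,\omega;r)=\mathcal E_{\eta/\sqrt\kappa}\big(W,m/\sqrt\kappa,\sqrt\kappa\,\omega;r\big),$$

and the reservoir on the right is admissible. Since (2) depends only on covariances, the bounds of Appendix C apply at noise variance $\eta^2/\kappa$. ∎

## References

Altschuler, J. M. and Chewi, S. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

Cacoullos, T. On upper and lower bounds for the variance of a function of a random variable. *Annals of Probability*, 10(3):799–809, 1982.

Clark, D. G. Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489, 2026.

Couillet, R., Wainrib, G., Tiomoko Ali, H., and Sevi, H. A random matrix approach to echo-state neural networks. In *ICML*, 2016a. Preliminary version titled *A Random Matrix Approach to Recurrent Neural Networks*.

Couillet, R., Wainrib, G., Sevi, H., and Tiomoko Ali, H. The asymptotic performance of linear echo state neural networks. *Journal of Machine Learning Research*, 17:1–35, 2016b.

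Cui, L., Nakajima, K., and Aihara, K. Optimal memory encoding through fluctuation-response structure. arXiv:2603.21666, 2026.

Dambre, J., Verstraeten, D., Schrauwen, B., and Massar, S. Information processing capacity of dynamical systems. *Scientific Reports*, 2:514, 2012.

Diaconis, P. and Shahshahani, M. On the eigenvalues of random matrices. *Journal of Applied Probability*, 31A:49–62, 1994.

Fan, K. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1):42–47, 1953.

Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. Privacy amplification by iteration. In *FOCS*, 2018.

Ganguli, S., Huh, D., and Sompolinsky, H. Memory traces in dynamical systems. *Proceedings of the National Academy of Sciences*, 105(48):18970–18975, 2008.

Gonon, L., Grigoryeva, L., and Ortega, J.-P. Memory and forecasting capacities of nonlinear recurrent networks. arXiv:2004.11234, 2020.

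Inubushi, M. and Yoshimura, K. Reservoir computing beyond memory-nonlinearity trade-off. *Scientific Reports*, 7:10199, 2017.

Jaeger, H. *Short term memory in echo state networks*. GMD-Forschungszentrum Informationstechnik, 2001.

Koopman, B. O. Hamiltonian systems and transformation in Hilbert space. *Proceedings of the National Academy of Sciences*, 17(5):315–318, 1931.

Lee, J. Finite-horizon Fisher memory in two-sided power-bounded recurrent systems. arXiv:2609.39800, 2026.

Lipsa, G. M. and Martins, N. C. Optimal memoryless control in Gaussian noise: A simple counterexample. *Automatica*, 47(3):552–558, 2011.

Marzen, S. The difference between memory and prediction in linear recurrent networks. arXiv:1706.09382, 2017.

Nualart, D. *The Malliavin Calculus and Related Topics*. Springer, second edition, 2006.

Qian, W. and Pehlevan, C. Efficiency and robustness partition the solution space for memory in recurrent networks. arXiv:2610.04697, 2026.

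Stein, C. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

Sz.-Nagy, B. and Foias, C. *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

Toyoizumi, T. Nearly extensive sequential memory lifetime achieved by coupled nonlinear neurons. *Neural Computation*, 24(10):2678–2699, 2012.

White, O. L., Lee, D. D., and Sompolinsky, H. Short-term memory in orthogonal neural networks. *Physical Review Letters*, 92(14):148102, 2004.
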